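# Stationary Gaussian Processes with the Same Crossing Variance in Every Time Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of the number of level crossings of a stationary Gaussian process depends on the covariance at every lag. We ask whether this variance, known for every window length at one known level $u$, determines the covariance. We consider unit-variance processes with finite crossing variance and a twice differentiable covariance that tends to zero. For total crossings the answer is no at every level, including $u=0$: even the absolute value of the covariance is not determined. For upcrossings the answer is no when $0<|u|<\sqrt2-1$. All these counterexamples have exponentially decaying correlations. Conversely, the upcrossing variance determines the covariance among those bounded below by $-u^2$, and for small $u\ne0$ this fails with $-Cu^2$ for any fixed $C>1$. No lower bound is needed when $|u|\ge u_*\approx0.536$, or when $u=0$ and a standard integrability condition holds. The unrestricted upcrossing problem for $\sqrt2-1\le|u|<u_*$ remains open.

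---

Many measurements record only the times at which a signal passes a threshold. An extracellular electrode reports spikes but not the membrane potential, and a fatigue counter reports load exceedances but not the load. For a stationary Gaussian signal, Rice's formula [1] shows that the mean count depends on the covariance only through its value and curvature at the origin.

The variance carries more. Rawat, Morone, Heeger and Martiniani [2] recently expressed it, at an arbitrary level, as a single integral of an explicit function of the covariance and its first two derivatives. They propose using it for parameter estimation and model selection, and they note that different physical systems share their crossing statistics when their covariances coincide. This suggests the converse question: if two processes have the same crossing variance in every window, must their covariances coincide?

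We treat their integrand as a differential equation for the covariance. For total crossings the equation can degenerate, and its solutions can branch. For upcrossings it is regular at positive lags, and uniqueness becomes a question about a boundary value problem.

Earlier work mostly concerns the forward problem. The zero-level variance formula is due to Steinberg *et al.* [3], the general moment formula is in Cramér and Leadbetter [4], and finiteness was characterized in [5], [6]. Lachièze-Rey [7] and Assaf, Buckley and Feldheim [8] relate the growth of the variance of the zeros to spectral properties, such as the presence of atoms. If the full indicator $\mathbf 1\{X_t>0\}$ is observed, the arcsine law [9] recovers the covariance. Closest to our question are calculations of spike correlations in threshold neurons [10]–[12]. In particular, Tchumatchenko *et al.* [11] found the linear relation between voltage and spike correlations that holds for weak correlations. Our results concern the full nonlinear relation.

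Section I formulates the problem. Section II states the results, and Section III applies them to the models of [2]. Complete proofs are in the appendices.

## I. Description of the Problem

Let $X_t$ be a centered stationary Gaussian process with covariance $r$. We take $r(0)=1$, so the known level $u$ is measured in standard deviations. As in [2], we assume that

- $r$ is twice continuously differentiable;
- $r(t)\to0$ as $t\to\infty$;
- Geman's condition $\int_0^1 (r''(t)-r''(0))\,t^{-1}\,dt<\infty$ holds.

Let $N_u^\uparrow(T)$ and $N_u(T)$ count the upcrossings and all crossings of $u$ in $(0,T]$.

### A. Mean and Variance of the Counting Processes

The upcrossing rate is $\nu=\sqrt{-r''(0)}\,e^{-u^2/2}/(2\pi)$. By [2], [4], [6], the variances are finite and equal

$$
\begin{aligned}
\operatorname{Var}N_u^\uparrow(T)&=\nu T+2\int_0^T(T-t)\bigl(\rho^\uparrow(t)-\nu^2\bigr)\,dt,\\
\operatorname{Var}N_u(T)&=2\nu T+2\int_0^T(T-t)\bigl(\rho(t)-4\nu^2\bigr)\,dt,
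\end{aligned}\tag{1}
$$

where the pair densities $\rho^\uparrow$ and $\rho$ are given below.

The slope of either variance at $T=0$ determines $r''(0)$. We therefore lose nothing by fixing the time unit so that $-r''(0)=1$. A covariance with this normalization and the properties above is called *admissible*. Differentiating (1) twice shows that knowing a variance for all $T$ is equivalent to knowing its pair density for all $t>0$.

### B. The Variance as a Differential Equation

Write $jr=(r,r',-r'')=(r,p,q)$. Given $X_0=X_t=u$, the velocities $Y_1=\dot X_0$ and $Y_2=\dot X_t$ have means $-m$ and $m$, common variance $S$, and covariance $c$, where

$$
m=\frac{up}{1+r},\qquad S=1-\frac{p^2}{1-r^2},\qquad c=q-\frac{rp^2}{1-r^2}.\tag{2}
$$

Since $r\to0$, the spectral measure has no atoms. Hence $(X_0,X_t,\dot X_0,\dot X_t)$ is nondegenerate for $t>0$, that is, $jr(t)$ lies in $\Omega=\{|r|<1,\ |c|<S\}$. Put $M=m^2$ and

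$$
G(S,c,M)=\mathbb E[Y_1^+Y_2^+],\qquad \varphi(r)=\frac{e^{-u^2/(1+r)}}{2\pi\sqrt{1-r^2}}.
$$

Then $\rho^\uparrow=\Phi(jr)$ and $\rho=\Psi(jr)$, where

$$
\Phi=\varphi\,G,\qquad \Psi=\varphi\,\mathbb E|Y_1Y_2|=\varphi\,(4G-c+M).\tag{3}
$$

These are the functions that [2] evaluates through Owen's $T$ function. They are analytic on $\Omega$ and even in $p$, and $\Phi_q>0$ (Lemma D.1). We use the classical values

$$
G(S,c,0)=\frac{\sqrt{S^2-c^2}+c\arccos(-c/S)}{2\pi},\qquad G_M(1,0,0)=\frac1{2\pi}-\frac14.\tag{4}
$$

They give the expansions

$$
\begin{aligned}
\Phi&=\frac{\varphi(r)}{2\pi}\Bigl[1+\frac\pi2 q+O(p^2+q^2)\Bigr],\\
\Psi&=\frac{2\varphi(r)}{\pi}\Bigl[1+\Gamma(r)p^2+\frac{q^2}2+O(|p|^3+|q|^3)\Bigr],
\end{aligned}\tag{5}
$$

with $\Gamma(r)=u^2/(1+r)^2-1/(1-r^2)$. We also record

$$
\frac{\varphi'(r)}{\varphi(r)}=\Gamma(r)+\frac1{1-r}=\frac1{(1+r)^2}\Bigl[u^2+\frac{r(1+r)}{1-r}\Bigr].\tag{6}
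$$

### C. Reference Covariances

Let $R_\zeta$ be the covariance of the stochastic damped harmonic oscillator with unit variance, unit frequency and damping ratio $\zeta>0$. For $t>0$ it solves $R''+2\zeta R'+R=0$ with $R(0)=1$ and $R'(0)=0$. Thus $R_1(t)=(1+|t|)e^{-|t|}$, and $\min R_\zeta=-e^{-\pi\zeta/\sqrt{1-\zeta^2}}$ for $\zeta<1$.

For $0\le A<1$ and $L>1$, the covariance

$$
r_L(t)=(1-A)R_1(\omega_Lt)+A\,R_\zeta(t/L),\qquad \omega_L^2=\frac{1-A/L^2}{1-A},\tag{7}
$$

is admissible. If $0<|\bar r|<A$, we can choose $\zeta$ and $t_0>0$ with $AR_\zeta(t_0)=\bar r$, taking $\zeta=1$ when $\bar r>0$. Then

$$
r_L(Lt_0+\cdot)\to\bar r\quad\text{in }C^4\text{ on compact sets, as }L\to\infty.\tag{8}
$$

## II. Main Result

We begin with total crossings.

**Theorem 1.** *For every $u\in\mathbb R$ there are admissible covariances $r_1,r_2$ with $|r_1|\not\equiv|r_2|$ for which $N_u(T)$ has the same mean and the same variance for all $T>0$. They decay exponentially, together with their first two derivatives. If $u\ne0$, they can be chosen to agree outside a bounded set. If $|u|>1$, they can also be chosen strictly positive.*

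At $u=0$ the function $\Psi$ is even, so reversing the sign of an isolated bump of $r$ leaves the variance unchanged. The condition $|r_1|\not\equiv|r_2|$ excludes this elementary ambiguity.

*Proof sketch.* By (5), $\Psi_q$ can vanish, and solutions can separate where it does. For $u\ne0$ we make two solutions separate at one such point and rejoin at another. For $u=0$ we steer their sum and difference alternately through infinitely many stages, so that both decay geometrically. See Appendix A.

For upcrossings $\Phi_q>0$, so solutions cannot branch at a positive lag. Uniqueness can still fail.

**Theorem 2.** *Let $0<|u|<\sqrt2-1$. There are distinct admissible covariances $r_1,r_2$, decaying exponentially with their first two derivatives, for which $N_u^\uparrow(T)$ has the same mean and the same variance for all $T>0$. One of them has the form (7). Both can be chosen greater than $-A$ whenever $0<A<1$ and*

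$$
u^2<\frac{A(1-A)}{1+A}.\tag{9}
$$

*Proof sketch.* By (6), $\varphi$ decreases somewhere exactly when $|u|<\sqrt2-1$. If $r$ stays in that range for a long time, the linearized equation oscillates. A shooting argument then gives a second solution with the same behavior at $0$ and $\infty$. See Appendix B.

The next theorem limits where such examples can occur. Define

$$
u_*^2=\max_{0<\theta<\pi}\frac{\sin\theta}{\pi-\theta+2\tan(\theta/2)}.\tag{10}
$$

The denominator exceeds $\pi$, so $u_*<1/\sqrt\pi$. Numerically, $u_*\approx0.536$.

**Theorem 3.** *Let $r_1,r_2$ be admissible, with upcrossing pair densities $\rho_1^\uparrow,\rho_2^\uparrow$ at level $u$.*

*(a) Suppose that $r_2\ge-u^2$ everywhere, or that $|u|\ge u_*$. If $\rho_1^\uparrow\le\rho_2^\uparrow$ at every lag, then $r_1\le r_2$ at every lag.*

*(b) If $|u|>u_*$ and $|\log(\rho_1^\uparrow/\rho_2^\uparrow)|\le\varepsilon$ at every lag, then*

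$$
\sup_t|r_1(t)-r_2(t)|\le4\sqrt{\frac{\varepsilon}{u^2-u_*^2}}.
$$

*(c) Suppose that $u=0$ and $\int_0^\infty t(|r_i|+|r_i'|+|r_i''|)\,dt<\infty$ for $i=1,2$. If $\rho_1^\uparrow=\rho_2^\uparrow$, then $r_1=r_2$.*

*Proof sketch.* For (a) and (b) we find a change of unknown under which the equation satisfies a maximum principle. Part (c) follows by integrating from infinity. Its hypothesis is the one used in [2] for the long-time limit. See Appendix C.

**Corollary 4.** *At every level $u$, the function $T\mapsto\operatorname{Var}N_u^\uparrow(T)$ determines $r$ among admissible covariances with $r\ge-u^2$. For each $C>1$ and all sufficiently small $u\neq0$, it does not determine $r$ among those with $r\ge-Cu^2$.*

*Proof.* For the first claim, apply Theorem 3(a) in both directions. For the second, $A=Cu^2$ satisfies (9) when $u$ is small. ∎

## III. Applications

### A. Stochastic Damped Harmonic Oscillator

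For $|u|\ge u_*$, the upcrossing variance distinguishes an oscillator from every other admissible covariance. Corollary 4 covers lower levels, within the class $r\ge-u^2$. It applies at every level if $\zeta\ge1$, and whenever $u^2\ge e^{-\pi\zeta/\sqrt{1-\zeta^2}}$ if $\zeta<1$.

By Theorem 2, at each level with $0<|u|<\sqrt2-1$, some sum of two independent oscillators shares its upcrossing variance with a different Gaussian process.

### B. Ornstein–Uhlenbeck Noise and Rational Quadratic Correlations

The other two models of [2] have positive covariances. At every level, their upcrossing variance therefore identifies them among all nonnegative admissible covariances. No decay rate is needed, so every shape parameter of the rational quadratic kernel is covered.

Theorem 3(a) also gives bounds without assuming a parametric family. Suppose an unknown admissible covariance is nonnegative, and its upcrossing pair density lies between those of two such models at every lag. Then the covariance lies between the two model covariances.

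## IV. Discussion

Upcrossing and total counts satisfy $|N_u(T)-2N_u^\uparrow(T)|\le1$, yet their variances carry different information. For $|u|\ge u_*$ the upcrossing variance determines every admissible covariance, while the total variance does not. The same holds at $u=0$ among covariances satisfying the integrability condition of Theorem 3(c). For inference from second-order statistics, the direction of each crossing is therefore worth recording.

We have not decided upcrossing uniqueness among all admissible covariances for $\sqrt2-1\le|u|<u_*$, nor at $u=0$ without a sign or integrability condition. We do not claim that either endpoint of this interval is sharp. All results assume that the level is known in units of the standard deviation. The counterexamples match the first two moments of the counts, and we make no claim about higher moments.

## Appendix A. Proof of Theorem 1

The auxiliary lemmas are stated and proved in Appendix D.

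### A. Nonzero Levels

Choose $\bar r\ne0$ with $-1<\bar r<(u^2-1)/(u^2+1)$, taking $\bar r>0$ if $|u|>1$. Then $\Gamma:=\Gamma(\bar r)>0$, and $\varphi'(\bar r)>0$ by (6). Put $\ell=\sqrt{6/\Gamma}$.

By (5), $\Psi_q(r,0,0)=0$ for all $r$, and $\Psi_{qq}(\bar r,0,0)=2\varphi(\bar r)/\pi>0$. For small $\lambda$ we can therefore define $x_\lambda$ on $[-\ell-1,\ell+1]$ by the regular initial value problem

$$
\Psi_q(jx_\lambda)=-\frac{2\varphi(\bar r)}\pi\,\lambda(\ell^2-t^2),\qquad x_\lambda(0)=\bar r,\quad x_\lambda'(0)=0.
$$

The solution is smooth in $(\lambda,t)$ and even in $t$, and $x_0\equiv\bar r$. Differentiation in $\lambda$ gives $x_\lambda''=\lambda(\ell^2-t^2)+O(\lambda^2)$. By (5), the linearization of $\Psi$ along $x_\lambda$, divided by $2\lambda\varphi(\bar r)/\pi$, is

$$
(\ell^2-t^2)\delta''+\Bigl[2\Gamma\Bigl(\ell^2t-\frac{t^3}3\Bigr)+O(\lambda)\Bigr]\delta'+\frac1\lambda\Bigl[\frac{\varphi'(\bar r)}{\varphi(\bar r)}+O(\lambda)\Bigr]\delta=0.\tag{A.1}
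$$

We check the hypotheses of Lemma D.3 on $J=(-\ell,\ell)$, for $\lambda$ in a small interval $(0,\lambda_0)$.

*Oscillation.* After the substitution $t=\sqrt\lambda\,s$, equation (A.1) converges locally uniformly to $\ell^2\delta_{ss}+(\varphi'/\varphi)(\bar r)\,\delta=0$ as $\lambda\downarrow0$. Its solutions thus have arbitrarily many zeros.

*The ends.* At the left end put $\tau=t+\ell$, $\delta=\tau^3y$ and $D=\tau\partial_\tau$. Then

$$
j\delta=\bigl(\tau^3y,\ \tau^2(D+3)y,\ -\tau(D+2)(D+3)y\bigr).
$$

Since $\Psi_q(jx_\lambda)=O(\tau)$, the quotient $\tau^{-2}[\Psi(jx_\lambda+j\delta)-\Psi(jx_\lambda)]$ is smooth in $(\lambda,\tau,y,Dy,D^2y)$ up to $\tau=0$. By (A.1), its linearization there is a nonzero multiple of

$$
(D+3)\Bigl(D+2-\tfrac23\Gamma\ell^2+O(\lambda)\Bigr)=(D+3)\bigl(D-2+O(\lambda)\bigr).
$$

This end is therefore a saddle. So is the right end, by symmetry.

*Embedding in a covariance.* Take $A\in(|\bar r|,1)$ and $r_L$ as in (8). Let $\chi$ be a smooth cutoff that equals $1$ on $[-\ell,\ell]$ and is supported in $(-\ell-1,\ell+1)$. Define the even function $r_1$ by

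$$
r_1(t)=r_L(t)+\chi(t-Lt_0)\bigl[x_\lambda(t-Lt_0)-r_L(t)\bigr],\qquad t\ge0.
$$

For $L$ large and $\lambda_0$ small, $r_1-r_L$ is as small as we wish in the norm of Lemma D.2, for every $\lambda\in(0,\lambda_0)$.

Lemma D.3 supplies such a $\lambda$ and an arbitrarily small solution $\delta\not\equiv0$. Extend $\delta$ by zero and put $r_2(t)=r_1(t)+\delta(|t|-Lt_0)$. Both functions are admissible by Lemma D.2, and $\Psi(jr_1)=\Psi(jr_2)$ for all $t>0$. On the modified interval both are close to $\bar r\ne0$, so $|r_1|\not\equiv|r_2|$. If $\bar r>0$, then $r_L>0$ and both are strictly positive.

### B. The Zero Level

Now $\Psi(-r,-p,-q)=\Psi(r,p,q)$. For $\epsilon=(\epsilon_1,\epsilon_2)$ define

$$
E_\epsilon(f,g)=\frac{\pi^2}{2\epsilon_1\epsilon_2}\bigl[\Psi(\epsilon_1jf+\epsilon_2jg)-\Psi(\epsilon_1jf-\epsilon_2jg)\bigr].
$$

The bracket vanishes when either $\epsilon_i$ does. Hence $E_\epsilon$ is analytic in $(\epsilon,jf,jg)$ for bounded $jf,jg$ and small $\epsilon$. By (5),

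$$
E_0(f,g)=f''g''-2f'g'+fg.\tag{A.2}
$$

The equation $E_\epsilon=0$ is symmetric under $(f,\epsilon_1)\leftrightarrow(g,\epsilon_2)$. Constant factors in $f$ and $g$ can be absorbed into $\epsilon$.

**Step 1: a control system.** A *control* is a smooth positive function $n$ on a compact interval. It moves the state $(f,f',g,g')$ according to

$$
g''=n,\qquad f''=(2f'g'-fg)/n,
$$

and so produces a solution of $E_0=0$. Write $x\rightsquigarrow\tilde x$ if controls take the state $x$ arbitrarily close to $\tilde x$.

Changing a control on a short interval, within a compact subset of $(0,\infty)$, changes the endpoint only slightly. We may therefore prescribe the initial and final values of a control and smooth any concatenation. Together with continuous dependence on initial data, this makes $\rightsquigarrow$ transitive. The relation is also invariant under multiplying $f$ by a nonzero constant and $g$ by a positive one.

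Suppose $f\ne0$ and $g,g'>0$, and put $z=f'/f$ and $w=g'/g$. Two moves are available that leave $f$ and $g$ fixed.

- **(M1)** *Increase $w$ by any amount, keeping $z$ fixed.* Use $n=\sigma/h$ for time $h\to0$. This adds $\sigma$ to $g'$.
- **(M2)** *If $zw<1/2$, decrease $z$ by any amount, keeping $w$ fixed.* Use $n=h$ for time $\sigma h$ and let $h\to0$. In the limit $f,g,g'$ are unchanged, while $2f'g'-fg=fg(2zw-1)$ is multiplied by $e^{2g'\sigma}$.

**Step 2: a contracting stage.** We claim that there is a closed disc $\mathcal K\subset\{z,w>0,\ zw>1/2\}$, with center $(z_0,w_0)$, such that for every $(z,w)\in\mathcal K$,

$$
(1,z,1,w)\rightsquigarrow(\mu_1,\ \mu_1w_0,\ \mu_2,\ \mu_2z_0)\quad\text{for some }0<|\mu_1|<\tfrac13,\ \ 0<\mu_2<\tfrac54.\tag{A.3}
$$

First run $n=1/20$ for time $5h/4$ from $(1,-1/h,1,0)$. As $h\to0$, $f''$ stays bounded, so the endpoint has

$$
f\to-\tfrac14,\qquad hf'\to-1,\qquad g\to1,\qquad g'=h/16.
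$$

In particular $zw\to1/4$. Fix $h$ so small that the endpoint satisfies

$$
0<|f|<0.3,\qquad 0<g<1.1,\qquad z>1>w>0,\qquad zw<\tfrac12.\tag{A.4}
$$

By continuity there is $d\in(0,1/4)$ such that (A.4) still holds when the initial value of $g'$ lies in $(0,2d)$.

Next consider the trajectory with $n=1/20$ through $(1,1/(2d),1,d)$. At this state $zw=1/2$, $f''=0$, and

$$
(zw)'=-\frac z2+\frac z{20}-\frac w2<0.
$$

Let $(z_0,w_0)$ be the value of $(z,w)$ slightly earlier. Then $z_0w_0>1/2$ and $z_0>1>w_0>0$. By scaling and continuity, for $(z,w)$ in a small disc $\mathcal K$ about this point, $(1,z,1,w)$ can be steered to a state with

$$
0<f,g<1.1,\qquad z>0,\qquad 0<w<2d,\qquad zw<\tfrac12.
$$

From there, use (M2) to reach $z=-1/h$, and perform the run leading to (A.4), suitably rescaled. Then use (M2) to reach $z=w_0$ and (M1) to reach $w=z_0$. The multipliers satisfy $|\mu_1|<0.33$ and $\mu_2<1.21$, which proves (A.3).

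**Step 3: the exact equation.** Put $\tau_0=3/w_0$. Let $\mathcal N\subset(0,\infty)$ be a compact interval whose interior contains $2z_0w_0-1$ and $6/\tau_0^2$.

Given $(z,w,n_0)\in\mathcal K\times\mathcal N$, approximate (A.3) by a control with initial value $n_0$ and final value $\mu_2$. At the endpoint $g''/g$ is close to $1$, so (A.2) makes $f''/f$ close to $2z_0w_0-1$. The endpoint can thus be made to satisfy

$$
0<|f|<\tfrac13,\qquad 0<g<\tfrac54,\qquad \Bigl(\frac{g'}g,\frac{f'}f,\frac{f''}f\Bigr)\in\operatorname{int}(\mathcal K\times\mathcal N).\tag{A.5}
$$

These conditions are open. They persist under small changes of $(z,w,n_0)$, where we adjust $n_0$ by adding a constant to the control. They also persist when $E_0$ is replaced by $E_\epsilon$ with $\epsilon$ small, because $\partial E_0/\partial f''=n>0$ lets us solve for $f''$.

By compactness, finitely many controls suffice, up to added constants. So there is $\epsilon_0>0$ with the following property. Whenever $|\epsilon_1|,|\epsilon_2|\le\epsilon_0$, any initial data with $f=g=1$ and $(f',g',g'')\in\mathcal K\times\mathcal N$ start a smooth solution of $E_\epsilon=0$ that ends in (A.5). The durations of these stages belong to a finite set of positive numbers, and their $C^4$ norms are uniformly bounded.

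At the end of a stage, let $f_e,g_e$ be the final values and make the replacement

$$
(f,g,\epsilon_1,\epsilon_2)\longmapsto(g/g_e,\ f/f_e,\ \epsilon_2g_e,\ \epsilon_1f_e).
$$

By (A.5), these are valid initial data for another stage. The new $g''$ matches across the junction by construction. The new $f''$ matches as well, because for small $\epsilon$ and $g''\in\mathcal N$, $E_\epsilon$ is strictly increasing in $f''$ on the bounded range involved.

Each amplitude $|\epsilon_i|$ is multiplied by at most $5/4$ in one stage and by at most $5/12$ in two. Starting from $\epsilon_1=\epsilon_2=e\in(0,\epsilon_0/2]$, we can therefore continue forever.

**Step 4: starting from $g=0$.** On $0\le\tau\le\tau_0$ take $g=(\tau/\tau_0)^3$, so that $jg=g''\cdot(\tau^2/6,\tau/2,-1)$. Since $E_\epsilon$ vanishes when $jg=0$, the quotient $E_\epsilon/g''$ is smooth up to $\tau=0$. At $\epsilon=0$ it equals $f''-\tau f'+\tau^2f/6$.

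For small $e$ we can thus solve $E_{(e,e)}=0$ backward on $[0,\tau_0]$ from $f(\tau_0)=1$ and $f'(\tau_0)=z_0$. The data at $\tau_0$ start the iteration of Step 3. For $\tau<0$ put $g=0$, and continue $f$ by its second-order Taylor polynomial times a fixed cutoff that equals $1$ near $0$ and vanishes for $\tau\le-1$.

Undoing the rescalings and exchanges gives $C^2$ functions $F_1,F_2$, supported in $[-1,\infty)$, such that

$$
\Psi(jF_1+jF_2)=\Psi(jF_1-jF_2),\qquad F_1F_2\not\equiv0.
$$

On the $k$th stage their derivatives up to order four are $O(e\,(5/12)^{k/2})$. They therefore decay exponentially, and their third derivatives have total variation $O(e)$.

Finally, cut $R_1$ off smoothly on $[L,L+1]$ to obtain an even function $\tilde R$, and put

$$
r_{1,2}(t)=\tilde R(t)+(F_1\pm F_2)(|t|-L-3).
$$

For large $L$ and small $e$, both are admissible by Lemma D.2 with $A=0$. The two summands have disjoint supports, so $\Psi(jr_1)=\Psi(jr_2)$ for all $t>0$. Moreover $r_1^2-r_2^2=4(F_1F_2)(|t|-L-3)\not\equiv0$. ∎

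## Appendix B. Proof of Theorem 2

The right side of (9) has maximum $(\sqrt2-1)^2$, so a suitable $A$ exists. Fix any such $A$. By (6) there is $\bar r\in(-A,0)$ with $\varphi'(\bar r)<0$. Choose $\zeta$ and $t_0$ as in (8). We apply Lemma D.3 to $\Phi$ and the family $r_L$ on $J=(0,\infty)$.

*Oscillation.* By (5) and (8), the linearized equation, translated by $Lt_0$, converges locally uniformly to

$$
\delta''+\frac2\pi\,\frac{|\varphi'(\bar r)|}{\varphi(\bar r)}\,\delta=0.
$$

Its solutions therefore have arbitrarily many zeros as $L\to\infty$.

*The end at infinity.* All derivatives of $r_L$ decay exponentially, locally uniformly in $L$. By (5) and (6), the limiting linearization is $\delta''=(2u^2/\pi)\delta$. Since $u\ne0$, this end is a saddle.

*The end at zero.* For $t\ge0$ write $r_L=1-t^2/2+t^3C_L(t)$. Here $C_L$ is smooth, and $C_L(0)>0$ because $R_\zeta'''(0+)=2\zeta$. Put $\delta=t^3y$, $Y=C_L+y$ and $D=t\partial_t$. For $r=r_L+\delta$ we have

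$$
1-r^2=t^2\bigl(1-2tY+O(t^2)\bigr),\quad p=-t\bigl(1-t(D+3)Y\bigr),\quad q=1-t(D+2)(D+3)Y.
$$

By (2), the quantities $S/t$, $c/t$, $M/t$ and $t\varphi$ are smooth in $(t,Y,DY,D^2Y)$ up to $t=0$. Their values there are, respectively,

$$
2(D+2)Y,\qquad -(D+1)(D+2)Y,\qquad 0,\qquad e^{-u^2/2}/(2\pi).
$$

By homogeneity, $\Phi=(t\varphi)\,G(S/t,c/t,M/t)$. At $t=0$ and $y\equiv0$, the argument of $G$ is $C_L(0)\cdot(4,-2,0)$, which lies in its domain of analyticity. Thus $\Phi$ is smooth in these variables up to $t=0$.

At that argument, (4) gives $G_S=\sqrt3/(4\pi)$ and $G_c=1/6$. The limiting linearization is therefore a nonzero multiple of

$$
\bigl[2G_S-G_c(D+1)\bigr](D+2)=-\frac16\Bigl(D+1-\frac{3\sqrt3}\pi\Bigr)(D+2).
$$

Its roots are $-2$ and $3\sqrt3/\pi-1>0$, so this end is also a saddle.

Lemma D.3 now gives $L$ and an arbitrarily small $\delta\not\equiv0$ with $\Phi(jr_L+j\delta)=\Phi(jr_L)$ on $(0,\infty)$. Put $r_1=r_L$ and $r_2(t)=r_L(t)+\delta(|t|)$. The derivatives of $\delta$ through order three vanish at $0$, so $r_2$ is admissible by Lemma D.2.

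Finally, $r_L\ge A\min R_\zeta>-A$ uniformly in $L$, and $\sup|\delta|\le\int|\delta'|$. Hence $r_2>-A$ when $\delta$ is small enough. ∎

## Appendix C. Proof of Theorem 3

### A. Change of Unknown

Write $r=\cos\theta$ with $0<\theta<\pi$, and put $v=d\theta/dt$ and $H=\tan(\theta/2)$. Then (2) becomes

$$
S=1-v^2,\qquad c=\sin\theta\,\frac{d^2\theta}{dt^2},\qquad M=u^2H^2v^2.
$$

Also $\frac{d}{d\theta}\log\varphi=-\cot\theta-U$, where $U=u^2H^2/\sin\theta$.

Take $\beta=1/\pi$ if $|u|\ge u_*$, and $\beta=u^2$ otherwise. Define

$$
\eta(\theta)=1+\beta(2H-\theta)\ge1,\qquad y=\frac{\eta'}\eta,\qquad W(\theta)=\int_0^\theta\frac{d\vartheta}{\eta(\vartheta)}.
$$

Direct differentiation gives

$$
\eta'=\beta H^2,\qquad \eta''\sin\theta=2\eta',\qquad (\eta\sin\theta)'=\cos\theta+\beta(\sin\theta-\theta\cos\theta).\tag{C.1}
$$

We need the two inequalities

$$
0\le y\le U,\qquad \cot\theta+y>0.\tag{C.2}
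$$

The first is equivalent to $\beta\sin\theta\le u^2\eta$. It follows from (10) when $\beta=1/\pi$, and from $\eta\ge1$ when $\beta=u^2$.

The second says that $(\eta\sin\theta)'>0$. For $\beta=1/\pi$ it holds on $(0,\pi)$, since $\sin\theta+(\pi-\theta)\cos\theta>0$ there. For $\beta=u^2$ it holds whenever $\cos\theta>-u^2$, since $\sin\theta-\theta\cos\theta$ is positive on $(0,\pi)$ and at least $1$ on $[\pi/2,\pi)$.

### B. Proof of (a)

Let $\theta_i=\arccos r_i$ and $w_i=W(\theta_i)$. The difference $w_2-w_1$ vanishes at $0$ and tends to $0$ at infinity. If $r_2<r_1$ somewhere, this difference has a positive maximum at some $t_*>0$. At $t_*$,

$$
\theta_1<\theta_2,\qquad w_1'=w_2'=:\xi_1,\qquad w_1''\ge w_2''=:\xi_2.
$$

Hold $\xi_1,\xi_2$ fixed and let $\theta$ range over $[\theta_1,\theta_2]$. Under either hypothesis of (a), (C.2) holds for $\theta<\theta_2$. Along this path,

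$$
v=\eta\xi_1,\qquad S=1-\eta^2\xi_1^2,\qquad c=\eta\sin\theta\,(\xi_2+\eta'\xi_1^2).
$$

*The path stays in $\Omega$.* Since $\eta$ is nondecreasing and $S>0$ at $\theta_2$, we have $S>0$ throughout. The function

$$
\frac{S-c}{\eta\sin\theta}=\frac S{\eta\sin\theta}-\xi_2-\eta'\xi_1^2
$$

is then nonincreasing in $\theta$. By (C.1),

$$
\frac d{d\theta}\,\frac{S+c}{\eta\sin\theta}=-\frac{S\,(\eta\sin\theta)'}{(\eta\sin\theta)^2}\le0.
$$

Both quotients are positive at $\theta_2$, hence on all of $[\theta_1,\theta_2]$.

*The pair density decreases along the path.* Using (C.1) again,

$$
S_\theta=-2yv^2,\qquad c_\theta=(\cot\theta+y)c+2yv^2,\qquad M_\theta=2Uv^2+2yM.
$$

Therefore

$$
\begin{aligned}
-\frac1\varphi\frac{d\Phi}{d\theta}={}&(\cot\theta+y)(G-cG_c)+(U-y)G\\
&+2yv^2(G_S-G_c)-2(Uv^2+yM)G_M.
\end{aligned}
$$

By Lemma D.1 and (C.2), the first term is positive, and the second line is at least $-2G_M[(U-y)v^2+yM]\ge0$. Hence

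$$
-\frac d{d\theta}\log\Phi>U-y\ge0.\tag{C.3}
$$

At $\theta=\theta_1$, raise $\xi_2$ to $w_1''(t_*)$. This increases only $c$, stays in $\Omega$, and does not decrease $\Phi$. Together with (C.3), it gives

$$
\log\frac{\rho_1^\uparrow(t_*)}{\rho_2^\uparrow(t_*)}>\int_{\theta_1}^{\theta_2}(U-y)\,d\theta\ge0.\tag{C.4}
$$

This contradicts $\rho_1^\uparrow\le\rho_2^\uparrow$.

### C. Proof of (b)

Suppose that $r_2<r_1$ somewhere, and take $t_*$ as above. By (10), $U-y\ge(u^2-u_*^2)H^2/\sin\theta$. A primitive of $H^2/\sin\theta$ is $H^2/2$, and $dH/d\theta\ge1/2$. So (C.4) gives

$$
\varepsilon\ge\frac{u^2-u_*^2}2\bigl(H(\theta_2)^2-H(\theta_1)^2\bigr)\ge\frac{u^2-u_*^2}8(\theta_2-\theta_1)^2.
$$

Since $\eta\ge1$, it follows that $\max(w_2-w_1)\le\sqrt{8\varepsilon/(u^2-u_*^2)}$. Moreover, $|dr/dW|=\eta\sin\theta$ increases to $4/\pi$ as $\theta\to\pi$. As $4\sqrt8/\pi<4$, this bounds $r_1-r_2$ as claimed. Exchanging the indices completes the proof.

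### D. Proof of (c)

Each $r_i''$ is uniformly continuous and $r_i\to0$, so $jr_i\to0$ at infinity. When $u=0$, (5) and (6) give $\Phi_r(0)=\Phi_p(0)=0<\Phi_q(0)$. Put $\delta=r_1-r_2$ and $e=|jr_1|+|jr_2|$. For large $t$, the mean value theorem yields

$$
|\delta''|\le Ce\,(|\delta|+|\delta'|).
$$

Let $K(t)=\sup_{s\ge t}(|\delta(s)|+|\delta'(s)|)$. Integrating twice from infinity gives

$$
K(t)\le CK(t)\int_t^\infty(1+s)\,e(s)\,ds.
$$

Thus $K(t)=0$ for large $t$, and the set $\{t>0:jr_1(t)=jr_2(t)\}$ is nonempty. It is closed in $(0,\infty)$. It is also open, because $\Phi_q>0$ makes $\Phi(jr)=\rho^\uparrow(t)$ a regular differential equation. Hence $r_1=r_2$. ∎

## Appendix D. Additional Lemmas

**Lemma D.1.** *The function $G$ extends analytically to $\{|c|<S,\ M\in\mathbb R\}$ and is homogeneous of degree one. For $M\ge0$,*

$$
G_c>0,\qquad G>cG_c,\qquad G_M\le0,\qquad G_S-G_c\ge G_M.
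$$

*Proof.* The variables $Z_\pm=(Y_2\pm Y_1)/2$ are independent, with $Z_+\sim N(0,a^2)$ and $Z_-\sim N(m,b^2)$, where $2a^2=S+c$ and $2b^2=S-c$. We have

$$
G=\mathbb E\bigl[(Z_+^2-Z_-^2)\mathbf 1\{Z_+>|Z_-|\}\bigr]=\tfrac12\,\mathbb E(Z_+^2-Z_-^2)^+.
$$

Homogeneity follows by scaling. The density of $|Z_-|$ at $z$ depends on $m$ through $e^{-M/(2b^2)}\cosh(z\sqrt M/b^2)$, which is entire in $M$. This gives analyticity.

Price's identity $\partial_c\mathbb E F(Y_1,Y_2)=\mathbb E\,\partial_1\partial_2F(Y_1,Y_2)$ [13] gives $G_c=\mathbb P(Z_+>|Z_-|)>0$. Let $\phi$ and $Q$ be the standard normal density and tail. For $h\ge0$, the bound $\phi(h)\ge hQ(h)$ gives

$$
\int_h^\infty(x^2-h^2)\phi(x)\,dx=h\phi(h)+(1-h^2)Q(h)\ge Q(h).
$$

Conditioning on $Z_-$, we obtain $G\ge a^2G_c>cG_c$.

The noncentral variable $Z_-^2/b^2$ has the law of $\chi^2_{1+2N}$, where $N$ is Poisson with mean $M/(2b^2)$. Thus $G=\mathbb E\,g_N$, where $g_k=\mathbb E\,\psi(\chi^2_{1+2k})$ and $\psi(x)=\frac12\mathbb E(Z_+^2-b^2x)^+$.

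The function $\psi$ is bounded, decreasing and convex on $[0,\infty)$. Adding independent $\chi_2^2$ variables shows that $(g_k)$ has nonpositive first differences and nonnegative second differences. Differentiating the Poisson mixture gives $G_M\le0\le G_{MM}$. Finally, the heat equation for $Z_-$ gives

$$
G_S-G_c=\partial_{b^2}G=\tfrac12\partial_m^2G=G_M+2MG_{MM}\ge G_M.\qquad∎
$$

**Lemma D.2.** *Let $\delta$ be even and $C^2$, with $\delta''$ absolutely continuous and $\delta(0)=\delta''(0)=0$. Suppose that $\delta,\delta',\delta''$ decay exponentially and that*

$$
\|\delta\|:=\int_{\mathbb R}|\delta|+\operatorname{TV}(\delta''')<2(1-A)^{3/2},
$$

*where $\operatorname{TV}$ denotes total variation. Then $r_L+\delta$ is admissible.*

*Proof.* We have $\widehat{R_1}(\omega)=4/(1+\omega^2)^2\ge2/(1+\omega^4)$ and $1\le\omega_L\le(1-A)^{-1/2}$. Hence $\widehat{r_L}(\omega)\ge2(1-A)^{3/2}/(1+\omega^4)$. Since $|\hat\delta(\omega)|\le\|\delta\|/(1+\omega^4)$, the Fourier transform of $r_L+\delta$ is positive. The second derivative of $r_L+\delta$ is Lipschitz, so Geman's condition holds. ∎

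For the last lemma, let $F$ be $\Phi$ or $\Psi$. Let $J$ and $\Lambda$ be open intervals, with $J$ bounded below. Let $x_\lambda(t)$ be smooth on $\Lambda\times J$, with $jx_\lambda\in\Omega$ and $F_q(jx_\lambda)\ne0$. Consider the equation

$$
F(jx_\lambda+j\delta)-F(jx_\lambda)=0.\tag{D.1}
$$

At a finite end of $J$, let $\tau$ be the distance to that end, and put $s=-\log\tau$ and $\delta=\tau^3y$. At $+\infty$ put $s=t$ and $\delta=y$. We call the end a *saddle* if (D.1), multiplied by a nonvanishing function of $(\lambda,t)$, takes the form $K(\lambda,s,y,y_s,y_{ss})=0$ with the following properties, locally uniformly in $\lambda$:

- $K$ and each of its derivatives are bounded for large $s$ and small $(y,y_s,y_{ss})$.
- As $s\to\infty$, the linearization at $y=0$ converges to a second-order equation with constant coefficients and characteristic roots $\mu_-<0<\mu_+$.

**Lemma D.3.** *Suppose that both ends are saddles. Suppose also that the number of zeros in $J$ of nontrivial solutions of the linearization of (D.1) is unbounded over $\lambda\in\Lambda$. Then for every $\varepsilon>0$ there are $\lambda\in\Lambda$ and a smooth solution $\delta\not\equiv0$ of (D.1) on $J$ with*

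$$
\sum_{k=0}^4\int_J|\delta^{(k)}|<\varepsilon.
$$

*The functions $\delta,\dots,\delta'''$ tend to zero at each end, exponentially at an infinite end.*

*Proof.* We combine the classical stable manifold construction with a Prüfer angle argument; see [14, Chs. 8 and 13].

*Solutions near an end.* Restrict $\lambda$ to a compact interval. The implicit function theorem gives $y_{ss}=B(\lambda,s,y,y_s)$, where $B$ has bounded derivatives and $B(\lambda,s,0,0)=0$. Put $y=v_-+v_+$ and $y_s=\mu_-v_-+\mu_+v_+$. Then

$$
v_\pm'=\mu_\pm v_\pm+N_\pm(\lambda,s,v),\qquad N_\pm(\lambda,s,0)=0.
$$

The Lipschitz constant of $N$ in $v$ is arbitrarily small for small $v$ and $s\ge s_1$, provided $s_1$ is large. Fix $0<\mu<\min_\lambda|\mu_-|$. For small real $e$, the equations

$$
\begin{aligned}
v_-(s)&=e\exp\bigl(\mu_-(s-s_1)\bigr)+\int_{s_1}^s\exp\bigl(\mu_-(s-\sigma)\bigr)N_-\,d\sigma,\\
v_+(s)&=-\int_s^\infty\exp\bigl(\mu_+(s-\sigma)\bigr)N_+\,d\sigma
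\end{aligned}
$$

define a contraction on the set $|v(s)|\le2|e|\exp(-\mu(s-s_1))$. Written for $v/e$, the contraction depends continuously on $(\lambda,e)$, including at $e=0$. Hence

$$
v(s_1)=e\,\bigl(1,h(\lambda,e)\bigr),
$$

where $h$ is continuous and, for $s_1$ large and $e$ small, $|h|\le1/2$.

In the original variables these initial data are $(\delta,\delta')=eV(\lambda,e)$, where $V$ is continuous and has positive first component. Differentiating the equation shows that $y$ and its first four derivatives are $O(|e|\exp(-\mu s))$. At a finite end this gives $\delta^{(k)}=O(|e|\tau^{3+\mu-k})$ for $k\le4$. So these solutions have the required decay, and their contribution to the integrals is $O(|e|)$.

Also $B_y(\lambda,s,0,0)\to-\mu_-\mu_+>0$. For large $s$, a solution $y$ of the linearized equation therefore has no positive local maximum and no negative local minimum. Consequently, each nontrivial solution has finitely many zeros in $J$.

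*Matching the ends.* Fix $\lambda_1\in\Lambda$. By Sturm's separation theorem, all nontrivial linearized solutions at $\lambda_1$ have at most some number $n$ of zeros. By hypothesis and the same theorem, there are $\lambda_2$ and a compact subinterval of $J$ on which every nontrivial linearized solution at $\lambda_2$ has at least $n+2$ zeros.

Carry out the construction above for all $\lambda$ between $\lambda_1$ and $\lambda_2$. Choose the junction times $t_1<t_2$ so that $(t_1,t_2)$ contains this subinterval. Write $V^{\mathrm l}$ and $V^{\mathrm r}$ for the vectors obtained at the two ends.

For small $e>0$, solve (D.1) on $[t_1,t_2]$ from the data $eV^{\mathrm l}(\lambda,e)$. As $e\to0$, $\delta/e$ converges in $C^4$ to a nontrivial linearized solution, uniformly in $\lambda$. Write $(\delta,\delta')=\varrho\,(\sin\Theta,\cos\Theta)$, with $\varrho>0$, $\Theta$ continuous, and $\Theta(t_1)\in(0,\pi)$.

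Let $e^{\mathrm r}=O(e)$ be the $v_-$ coordinate of the data at $t_2$, and let $\Theta^{\mathrm r}\in(0,\pi)$ be the angle of $V^{\mathrm r}(\lambda,e^{\mathrm r})$. The mismatch

$$
\Delta(\lambda,e)=\Theta(t_2)-\Theta^{\mathrm r}
$$

is continuous up to $e=0$. For a linearized solution, $\Theta$ crosses multiples of $\pi$ only upward, and does so exactly at the zeros. Therefore

$$
\Delta(\lambda_1,0)<(n+1)\pi<\Delta(\lambda_2,0).
$$

For each small $e>0$, the intermediate value theorem gives a $\lambda$ with $\Delta(\lambda,e)=(n+1)\pi$. The data at $t_2$ are then parallel to $V^{\mathrm r}(\lambda,e^{\mathrm r})$, and comparing $v_-$ coordinates shows that they equal $e^{\mathrm r}V^{\mathrm r}(\lambda,e^{\mathrm r})$. The three pieces thus join into a smooth nonzero solution on $J$, and $\sum_{k\le4}\int_J|\delta^{(k)}|=O(e)$. ∎
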